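# Kernel Approximation of Iterative Graph Similarity: From Polylogarithmic to Polynomial Distortion

Claude

*Autonomous unpublished manuscript*

The iterative optimal assignment similarity of Rupp, Proschak, and Schneider is used as a kernel on molecular graphs, and experiments suggested that it becomes positive semidefinite as its weighting parameter α approaches 1. We ask how closely any positive semidefinite kernel can reproduce the distances it induces on graphs with at most N vertices. We assume bounded degree and discrete labels compared by Dirac kernels. On graphs of polynomial growth, which include molecules realizable in three dimensions, a factor polylogarithmic in N suffices for every fixed α < 1, and a logarithmic factor can be necessary. More generally, a polylogarithmic factor suffices if neighborhoods grow at rate g and α < 1/g. For α > 2g/(1+g²), some classes of growth rate g require a polynomial factor. On all graphs of large maximum degree Δ, the change occurs at α of order 1/log Δ. On graphs of degree 3 with α close to 1, the factor is nearly linear in N, which is essentially the worst possible. The upper bounds concern the existence of kernels, not the cost of evaluating them.

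## 1. INTRODUCTION

Virtual screening and structure–activity modeling depend on how molecules are compared. A natural comparison assigns the atoms of one molecule to similar atoms of the other.[1] Kernel methods, however, need a positive semidefinite function, and optimal assignments do not in general provide one.[2] They do when atom similarity comes from a hierarchy,[3] but a hierarchy cannot express graded differences between atom environments in general.

Rupp, Proschak, and Schneider[4] defined a graded atom similarity by a fixed point equation, in which the neighbors of two atoms are themselves optimally assigned. A parameter α weights the recursive part. They observed mostly small negative eigenvalues, which disappeared as α approached 1, and judged the indefiniteness easy to repair in practice. Their reason for working directly on graphs was that conversion into vectors may lose information.

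We quantify that loss. We allow any positive semidefinite kernel, with a feature space of any dimension, and ask by what factor it must distort the distances of the iterative measure. One kernel has to serve all graphs of a class up to size N. Table 1 summarizes the answer. The main result is the polylogarithmic upper bound, which holds although the recursion has infinite depth. It covers physically realizable molecules for every α. Bounded degree alone does not suffice, and large α is the unfavorable regime.

**Table 1.** Least Distortion of a Positive Semidefinite Kernel, for Fixed α, Bounded Degree, and Dirac Label Kernels (Definitions in Section 2.1)

| graphs | condition | distortion |
|---|---|---|
| polynomial growth | every α | at most $(\log N)^{O(1)}$ |
| growth rate $g$, degree $\Delta$ | $\alpha g<1$ or $\alpha(1+14\log_2\Delta)<1$ | at most $(\log N)^{O(1)}$ |
| forests of degree 3, quadratic growth, 9 labels | every α | $\Omega(\log N)$ |
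| a class of growth rate $g$, degree $\Delta$ | $\alpha\min(g,\log_2\Delta)>301$ | $N^{\Omega(1)}$ |
| a class of growth rate $g$, some bounded degree | $\alpha>2g/(1+g^2)$ | $N^{\Omega(1)}$ |
| degree 3 | $\alpha\ge\alpha_\varepsilon$ | $\Omega(N^{1-\varepsilon})$ |

Section 2 constructs the kernel, section 3 proves the lower bounds, and section 4 discusses limitations.

## 2. METHOD

**2.1. Iterative Similarity and Distortion.** Graphs are finite and undirected, have no isolated vertices, and need not be connected. Vertices and edges carry labels $l$ from a fixed finite alphabet. We write $|v|$ for the degree of $v$, $w\sim v$ for adjacency, and $[\cdot]$ for an indicator. Fix $0<\alpha<1$. For vertices $u,v$ of the same or of different graphs, the symmetric function $X$ is defined, for $|u|\le|v|$, by

$$X(u,v)=(1-\alpha)[l(u)=l(v)]+\frac{\alpha}{|v|}\max_\pi\sum_{w\sim u}X(w,\pi w)\,[l(\{u,w\})=l(\{v,\pi w\})]\tag{1}$$

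where $\pi$ ranges over injections between the neighborhoods. The right side is a contraction, so iteration converges to a unique solution.[4] For $G=(V,E)$ and $G'=(V',E')$ with $|V|\le|V'|$, the graph similarity is

$$k_a(G,G')=k_a(G',G)=\max_{\pi:V\hookrightarrow V'}\sum_{u\in V}X(u,\pi u).$$

For a symmetric function $k$, let $D_k(G,G')=k(G,G)+k(G',G')-2k(G,G')$. If $k$ is positive semidefinite, this is the squared distance in feature space. Put $D=D_{k_a}$. The *distortion* $c(\mathcal G,N)$ of a class $\mathcal G$ is the infimum of all $c$ for which some positive semidefinite kernel $\kappa$ satisfies

$$D\le D_\kappa\le c\,D$$

on the graphs of $\mathcal G$ with at most $N$ vertices.

For $K\ge1$ and $g>1$, let $\mathcal G(\Delta,K,g)$ contain the graphs of maximum degree at most $\Delta$ in which every ball of radius $T$, measured in edges, has at most $Kg^T$ vertices. For $\Delta\ge3$, the class $\mathcal G(\Delta,3,\Delta-1)$ contains all graphs of maximum degree at most $\Delta$. Implied constants may depend on α and the class, but never on $N$.

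Let $d=1-X$ and $\gamma=\min(1-\alpha,\alpha/\Delta)$. The *type* of a vertex is its label together with the multiset of its edge labels.

**Lemma 1.** *(a) $d$ is a pseudometric with values in $[0,1]$.*

*(b) If $d(u,v)<\gamma$, then $u$ and $v$ have the same type, and some bijection $\pi$ between their neighborhoods preserves edge labels and has $d(w,\pi w)\le d(u,v)/\gamma$ for all $w\sim u$.*

*(c) Let $u\mapsto u'$ be a bijection $V\to V'$ that preserves the label, neighbors, and edge labels of every vertex outside a set $Z$. Then $\sum_u d(u,u')\le\Delta|Z|/(1-\alpha)$.*

*Proof.* (a) Start the iteration at $X\equiv1$. We check that an update preserves the triangle inequality (compare ref 5); the other properties are immediate. Let $S_{uv}$ be the maximum in eq 1. Composing assignments gives $S_{uw}\ge S_{uv}+S_{vw}-|v|$. Assume $|u|\le|w|$. If $|v|\ge|w|$, division by $|v|$ gives the required inequality. Otherwise put $M=\max(|u|,|v|)\le|w|$. Then

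$$\frac{S_{uw}}{|w|}\ge\frac{S_{vw}}{|w|}-\frac{M-S_{uv}}{|w|}\ge\frac{S_{vw}}{|w|}+\frac{S_{uv}}M-1.$$

(b) Different vertex labels contribute $1-\alpha$ to $d(u,v)$. In the optimal assignment, an unassigned neighbor or an edge label mismatch contributes at least $\alpha/\Delta$. Any other pair contributes at least $(\alpha/\Delta)d(w,\pi w)$.

(c) We have $|u|\,d(u,u')\le\Delta[u\in Z]+\alpha\sum_{w\sim u}d(w,w')$. Sum over $u$. ∎

**2.2. Related Measures and Embeddings.** Recursions like eq 1 also define bisimulation metrics,[6] the Weisfeiler–Lehman distance,[7] and the tree mover's distance.[8] Davidson and Dym[9] and Sverdlov et al.[10] obtain bi-Lipschitz Euclidean embeddings of the last of these for graphs of bounded size. Two obstacles stand between the available methods and a polylogarithmic bound.

*General Embeddings Depend on the Number of Graphs.* Bourgain's theorem[11] embeds any $M$-point metric into $L_1$ with distortion $O(\log M)$, and every $L_1$ metric has the form $D_\kappa$ (section 2.7). There are $\exp(O(N\log N))$ graphs to consider. With eq 3 below, this gives

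$$c(\mathcal G(\Delta,K,g),N)=O(N\log N).\tag{2}$$

We know of no better earlier bound for $k_a$.

*Losses Multiply across Iterations.* Embedding one assignment after another loses a factor at each step. The recursion cannot be cut off early, because two graphs may first differ at a depth proportional to $N$.

We therefore let the coordinates of an atom depend on its whole molecule, and periodically recompute them from the exact distances inside that molecule. Andoni and Onak[12] use repeated re-embedding for string edit distance, with both strings available. Here each graph must be processed without knowing what it will be compared with, so the re-embedding has to be stable.

For the rest of section 2, fix $N\ge8$ and put $\ell=\ln N$. Pad every graph to $N$ vertices with dummies. A dummy has a new label and is its own only neighbor, through a loop with a new label. Lemma 1 still applies. Dummies have distance 0 from one another and distance 1 from real vertices. Hence the minimum $D^*(G,G')$ of $\sum_u d(u,\pi u)$ over bijections of the padded graphs equals $\max(|V|,|V'|)-k_a(G,G')$, and

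$$D^*\le D\le2D^*.\tag{3}$$

From here on, $V$ and $V'$ include the dummies. There are finitely many graphs. For each pair we fix an optimal bijection $\pi$ and write $\eta(u)=d(u,\pi u)$.

**2.3. Multisets.** For $s$-element multisets in $L_1$, let $\operatorname{EMD}$ be the least total length of a perfect matching between them. The following tool builds on the random partitions of Andoni, Indyk, and Krauthgamer[13] and the data-dependent edge lengths of Chen et al.[14] (see also ref 15).

**Lemma 2.** *Let $L(s)=1+14\log_2s$. The $s$-element multisets of any finite subset of $L_1$ admit a map $\Phi_s$ into $L_1$ with*

$$\operatorname{EMD}(Y,Y')\le\|\Phi_s(Y)-\Phi_s(Y')\|\le L(s)\operatorname{EMD}(Y,Y').$$

*Proof.* A finite subset of $L_1$ is isometric to a subset of a cube $\{0,1\}^m\subset\mathbb R^m$ with norm $\sum_i\lambda_i|x_i|$, where $\lambda_i>0$.[16] We work on the whole cube. Draw independent exponential times $\tau_i$ of rates $\lambda_i$. At time $t$, partition the cube into cells according to the coordinates with $\tau_i\le t$. Level $j\in\mathbb Z$ is the partition at time $t_j=2^{j+U}$, with $U$ independent and uniform on $[0,1]$.

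For a cell $C$ of some level, let $Y_C$ be the part of $Y$ in $C$. If it is nonempty, let $z_C(Y)$ be its mean minus the mean of $Y$ in the parent cell. The components of $\Phi_s(Y)$ are $\sum_{y\in Y}y$ and the vectors $[k\le|Y_C|]\,z_C(Y)$, for all levels, cells $C$, and $1\le k\le s$. The norm is the expected sum of the norms of the components.

For the lower bound, match greedily from fine to coarse levels, so that each $C$ contains $\min(|Y_C|,|Y'_C|)$ complete pairs. Each $y\in Y$ equals the mean of $Y$ plus $\sum_{C\ni y}z_C(Y)$. Subtract these expansions for each pair and apply the triangle inequality. The total is the sum of the componentwise distances.

For the upper bound, it suffices to move one point $y$ along one coordinate $i$. The first component changes by $\lambda_i$. Let $n_j$ be the number of points of $Y$ in the level $j$ cell of $y$, and let $J$ be the first level with $t_J\ge\tau_i$. A level $j<J$ contributes $2\lambda_i(1-n_j/n_{j-1})$, and these terms sum to at most $2\lambda_i\ln s$.

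At levels $j\ge J$, compare both multisets with $Y\setminus\{y\}$. Let $q(t)$ be the average distance from $y$ to the points of $Y$ in its cell at time $t$. Deleting $y$ changes level $j$ by at most $2q(t_{j-1})+2q(t_j)$. Half of this bounds the deleted component, and half bounds the effect of shifting the two means. The total is at most

$$2q(t_{J-1})+4\sum_{j\ge J}q(t_j).\tag{4}$$

A point leaves the cell of $y$ at a rate equal to its distance from $y$. Charge each departing point the reciprocal of the current number of points in the cell. Charges accrue at rate $q(t)$ and total at most $1/2+\dots+1/s$. Thus $\int_0^\infty\mathbb E\,q(t)\,dt\le\ln s$.

By memorylessness, $\mathbb E\big(q(t)[t<\tau_i\le2t]\big)\le\lambda_it\,\mathbb E\,q(t)$. Also $\mathbb E\big(q(t)[\tau_i\le t]\big)\le\lambda_it\,\mathbb E\,\tilde q(t)$, where $\tilde q$ is defined from the points agreeing with $y$ in coordinate $i$ and is independent of $\tau_i$. Averaging over $U$ turns sums over levels into integrals against $dt/(t\ln2)$. So expression 4 has expectation at most $6\lambda_i\log_2s$. The same holds for the moved point, and $1+2\ln s+12\log_2s\le L(s)$. ∎

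**2.4. Charts and Namings.** We alternate between two descriptions of atoms. Both are defined on the vertices of all graphs at once.

A *chart* is a map $f$ into an $L_1$ space with $\|f(u)-f(v)\|\ge d(u,v)$ whenever $u$ and $v$ lie in the same graph. For $A\ge1$, it is an *$(A,B)$-chart* if $\|f(u)\|\le A$ for all $u$, and every pair $G,G'$ admits $\xi:V\to[0,\infty)$ with

$$\|f(u)-f(v)\|\le A\,d(u,v)+\xi(u)\quad(u\in V,\ v\in V'),\qquad\sum_u|u|\,\xi(u)\le B\,D^*(G,G').\tag{5}$$

Taking $G'=G$ shows that such a chart is $A$-Lipschitz within each graph.

A *scale* is a number $r\in\{1,\frac12,\frac14,\dots\}$. A *naming* gives, for each scale, a random map $\nu_r$ from vertices to a finite set of names. We require that for each $G$ and $r$, with probability at least $1/2$, all equally named pairs in $G$ have $d\le r$. The *instability* of the naming is the least $I$ such that, for all $G,G'$,

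$$\sum_{u\in V}\sup_r\ r\Pr[\nu_r(u)\ne\nu_r(\pi u)]\le I\,D^*(G,G').$$

**2.5. Recalibration.** We turn a naming into a chart whose constant $A$ does not depend on the naming. The first step is a smoothing operator under which no point has large total influence. It is a damped Sinkhorn scaling, as used in unbalanced transport.[17] Our selection of scales by volume growth follows the idea of measured descent.[18] [Huang and Roth[19] give a different low-sensitivity variant of Bourgain's embedding, which preserves distances to a fixed set of queries.]

In this subsection, $\mathcal B(u,r)$ is the closed $d$-ball within one graph, suprema range over scales, and implied constants are absolute. Put $\delta=2^{-10}$, $J=\lceil\ell^2\rceil$, and $\Lambda=J\ell$. Call a scale $r$ *busy* for $u$ if

$$|\mathcal B(u,\Lambda r)|>(1+\delta)\,|\mathcal B(u,\delta r)|.$$

Split the scales into $\lceil\log_2(\Lambda/\delta)\rceil$ geometric progressions of ratio at least $\Lambda/\delta$. Along each, every busy scale multiplies the ball size by more than $1+\delta$. So each point has $O(\ell\log\Lambda)=O(\ell^2)$ busy scales.

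**Lemma 3.** *One can associate stochastic matrices $P_r$ with every pseudometric $d$ on $N$ points so that the following hold.*

*(a) Column sums are at most $e$, $P_r(u,x)\le e^{-d(u,x)/r}$, and $P_r(u,x)\le e^{2d(u,v)/r}P_r(v,x)$.*

*(b) The matrix $P^*(u,x)=\sup_rP_r(u,x)$ has column sums $O(\ell^2)$.*

*(c) If a second pseudometric satisfies $|d(u,v)-d'(u,v)|\le\eta(u)+\eta(v)$, then $\zeta(u)=\sup_r r\|P_r(u,\cdot)-P'_r(u,\cdot)\|_1$ satisfies $\sum_u\zeta(u)=O(\ell^3)\sum_u\eta(u)$.*

*Proof.* Let $\theta=1-1/\ell$. The equation

$$b(u)=\ln\sum_x\exp\big(-d(u,x)/r-\theta b(x)\big)$$

has a unique solution, since its right side is a $\theta$-contraction in the maximum norm. The term $x=u$ gives $b\ge0$, and hence $b\le\ell$. Also $|b(u)-b(v)|\le d(u,v)/r$. Set

$$P_r(u,x)=\exp\big(-d(u,x)/r-\theta b(x)-b(u)\big).$$

This matrix is reversible with respect to the weights $e^{(1-\theta)b(u)}\in[1,e]$. So all its powers have column sums at most $e$. The rest of (a) is immediate, as is $P_r(u,x)\le e^{2d(x,y)/r}P_r(u,y)$.

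Define $Q_r=(1-\theta)\sum_{j\ge1}\theta^{j-1}P_r^j$. It is stochastic with column sums at most $e$. The last inequality passes to $Q_r$ and gives $Q_r(u,x)\le e^2/|\mathcal B(x,r)|$. By the triangle inequality, $P_r^j(u,x)\le N^{j-1}e^{-d(u,x)/r}$. Since $\theta^J\le1/N$, we get $Q_r(u,x)\le2/N$ whenever $d(u,x)>\Lambda r$. If $r$ is not busy for $x$, it follows that

$$Q_r(u,x)\le\frac2N+\frac{2e^2}{|\mathcal B(x,d(u,x))|}.$$

The right side is independent of $r$ and sums over $u$ to $O(\ell)$. Each busy scale adds at most $e$. So $Q^*=\sup_rQ_r$ has column sums $O(\ell^2)$. The same estimates hold for $P_r$, which proves (b).

For (c), interpolate linearly from $d$ to $d'$, and let a dot denote the derivative along this path. The solution $b$ is differentiable because $\mathrm{Id}+\theta P_r$ is invertible, and

$$\dot b(u)=-\sum_xP_r(u,x)\big(\dot d(u,x)/r+\theta\dot b(x)\big).$$

Hence $r|\dot b|\le z$ componentwise, where

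$$z=\sum_{j\ge0}\theta^jP_r^j(\eta+P_r\eta)\le\eta+2\ell\,Q^*\eta.$$

Differentiating $P_r$ gives $r\|\dot P_r(u,\cdot)\|_1\le(\eta+P_r\eta+\theta P_rz+z)(u)=2z(u)$. The bound on $Q^*$ holds all along the path, so integration proves (c). ∎

**Lemma 4.** *For an absolute constant $C_0$, a naming of instability $I$ yields a $\big(C_0\ell^3,\ C_0\Delta\ell^6(I+1)\big)$-chart.*

*Proof.* Apply Lemma 3 within each graph. Define

$$m_r(u)=\sum_xP_r(u,x)\min\big(d(u,x)/r,1\big),\qquad\omega_r(u)=\max\big(m_r(u)-\tfrac1{60},0\big).$$

Let $\lambda$ be the least power of two with $\lambda\ge16\ell$. For a given outcome of the naming, let $p_r(u)$ be the distribution of $\nu_{r/4}(x)$ when $x$ has distribution $P_{r/\lambda}(u,\cdot)$. Put

$$f(u)=\big(80\,r\,\omega_r(u)\,p_r(u)\big)_r,$$

normed by the sum of the expected $\ell_1$ norms. Then $\|f(u)\|\le160$.

*Only Busy Scales Contribute.* By Lemma 3(a), $P_r(u,x)\le e^{1+2\delta}/|\mathcal B(u,\delta r)|$ for all $x$. Suppose $r$ is not busy for $u$. Then $\mathcal B(u,\Lambda r)\setminus\mathcal B(u,\delta r)$ has mass at most $3\delta$. The mass farther out is at most $Ne^{-\Lambda}\le\delta$. So $m_r(u)\le5\delta$ and $\omega_r(u)=0$.

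*Distances within a Graph Do Not Shrink.* Choose the scale with $r/2<d(u,v)\le r$. Lemma 3(a) and the triangle inequality give $m_r(u)+m_r(v)\ge e^{-2}/2>1/15$. Thus $\omega_r(u)+\omega_r(v)\ge1/30$. The row $P_{r/\lambda}(u,\cdot)$ has mass at most $Ne^{-\lambda/8}\le1/8$ outside $\mathcal B(u,r/8)$, and likewise for $v$. With probability at least $1/2$, these two balls share no name. In that event

$$\|\omega_r(u)p_r(u)-\omega_r(v)p_r(v)\|_1\ge\tfrac34\big(\omega_r(u)+\omega_r(v)\big)\ge\tfrac1{40}.$$

Therefore $\|f(u)-f(v)\|\ge r\ge d(u,v)$.

*Distances within a Graph Expand Little.* Lemma 3(a) gives $\|P_r(u,\cdot)-P_r(v,\cdot)\|_1\le4d(u,v)/r$. So $r|\omega_r(u)-\omega_r(v)|\le5d(u,v)$ and $r\|p_r(u)-p_r(v)\|_1\le4\lambda d(u,v)$. Summing over the scales busy for $u$ or $v$ gives a Lipschitz constant $A=O(\ell^3)$.

*Different Graphs.* Identify $V'$ with $V$ through $\pi$. The hypothesis of Lemma 3(c) holds by the triangle inequality. With $\chi(x)=\sup_r r\Pr[\nu_r(x)\ne\nu_r(\pi x)]$, we have

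$$r|\omega_r(u)-\omega_r(\pi u)|\le(\zeta+\eta+P^*\eta)(u),\qquad r\,\mathbb E\|p_r(u)-p_r(\pi u)\|_1\le(\lambda\zeta+8P^*\chi)(u).$$

For each $u$, only $O(\ell^2)$ scales contribute. Lemma 3 therefore gives

$$\sum_u\|f(u)-f(\pi u)\|=O(\ell^6)(I+1)D^*.$$

Finally, $\|f(\pi u)-f(v)\|\le A(\eta(u)+d(u,v))$ for $v\in V'$. So eq 5 holds with $\xi(u)=\|f(u)-f(\pi u)\|+A\eta(u)$. ∎

**2.6. Refinement.** Recalibration resets $A$ but amplifies the disagreement $B$ between graphs. Passing information along edges has the opposite effect.

Let $\mathbf 1_a$ denote the unit vector of $\ell_1$ indexed by $a$. For a chart $f$, define

$$Sf(u)=\Big(\mathbf 1_{\operatorname{type}(u)},\ \frac\alpha{|u|}\Phi_{|u|}\big(\{(\mathbf 1_{l(\{u,w\})},f(w)):w\sim u\}\big)\Big).$$

Here we include 0 in the finite set of Lemma 2 and translate each $\Phi_s$ to vanish on $\{0,\dots,0\}$. Different $\Phi_s$ take values in different summands.

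Suppose $b\ge0$ satisfies $d(w,w')\le\|f(w)-f(w')\|+b(w)$ on $V\times V'$. Then

$$d(u,v)\le\|Sf(u)-Sf(v)\|+\frac\alpha{|u|}\sum_{w\sim u}b(w)\qquad(u\in V,\ v\in V').\tag{6}$$

For different types, the first term is already at least 2. For equal types, insert the optimal EMD matching into eq 1. The case $G=G'$, $b=0$ shows that $Sf$ is a chart.

Let $L=L(\Delta)$. We also have

$$f\text{ is an }(A,B)\text{-chart}\ \Longrightarrow\ Sf\text{ is a }(6LA/\gamma,\ \alpha LB)\text{-chart}.\tag{7}$$

Indeed, $\|Sf(u)\|\le3LA$, which settles pairs with $d(u,v)\ge\gamma$. For the other pairs, Lemmas 1(b) and 2 give

$$\|Sf(u)-Sf(v)\|\le\frac{LA}\gamma d(u,v)+\xi'(u),\qquad\xi'(u)=\frac{\alpha L}{|u|}\sum_{w\sim u}\xi(w).$$

Because the graph is undirected, $\sum_u|u|\,\xi'(u)=\alpha L\sum_w|w|\,\xi(w)$.

**Lemma 5.** *Suppose $\alpha g<1$ or $\alpha L(\Delta)<1$. There are $C_1$ and $\vartheta<1$, depending only on $\alpha,\Delta,K,g$, such that for every $T\ge1$ an $(A,B)$-chart on $\mathcal G(\Delta,K,g)$ yields a naming of instability at most $C_1\ell\,(C_1^TA+\vartheta^TB)$.*

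*Proof.* Given a chart $f$ and $\rho>0$, apply the random partition from the proof of Lemma 2 to the image of $f$. Let $h_\rho(u)$ be the cell of $f(u)$ at time $2\ell/\rho$. Two vertices of one graph with $d>\rho$ share a cell with probability at most $N^{-2}$. So with probability at least $1/2$, no such pair does. For arbitrary $u,v$,

$$\rho\Pr[h_\rho(u)\ne h_\rho(v)]\le2\ell\,\|f(u)-f(v)\|.\tag{8}$$

If $\alpha L<1$, apply this to $S^Tf$ and put $\nu_r=h_r$. Equations 7 and 8 give the claim with $\vartheta=\alpha L$.

If $\alpha g<1$, color the vertices by $h_\rho$, formed from $f$ with $\rho=r/\alpha^T$. Perform $T$ rounds of color refinement, in the manner of Morgan.[20] In each round, the new color of a vertex is its label together with the multiset of pairs (edge label, neighbor color). Let $\nu_r$ be the final color. By eq 1, each round multiplies the bound on the distance between equally colored vertices by α. So $\nu$ is a naming.

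Consider $u$ and $\pi u$. If $\eta(u)\ge\gamma^T$, then $r\Pr[\nu_r(u)\ne\nu_r(\pi u)]\le\gamma^{-T}\eta(u)$ trivially. Otherwise apply Lemma 1(b) $T$ times. This produces at most $\Delta^T$ pairs $(w,w')\in V\times V'$, each with $d(w,w')\le\gamma^{-T}\eta(u)$ and with $w$ within $T$ edges of $u$. If $h_\rho$ agrees on all these pairs, then $\nu_r(u)=\nu_r(\pi u)$.

For each $w$ that occurs, select one partner $w^*$. Compare $w$ with $w^*$, and compare $w^*$ with the other partners of $w$. The latter comparisons take place within $G'$ and incur no term $\xi$. A union bound using eqs 5 and 8 gives

$$r\Pr[\nu_r(u)\ne\nu_r(\pi u)]\le2\ell\alpha^T\Big(2A(\Delta/\gamma)^T\eta(u)+\sum_{w\text{ within }T\text{ edges of }u}\xi(w)\Big).$$

The right side does not depend on $r$. On summing over $u$, each $\xi(w)$ occurs at most $Kg^T$ times. The claim follows with $\vartheta=\alpha g$. ∎

**2.7. A Kernel for Molecular Graphs.** We now alternate the two operations.

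**Theorem 1.** *If $\alpha g<1$ or $\alpha(1+14\log_2\Delta)<1$, then for all $N\ge8$,*

$$c(\mathcal G(\Delta,K,g),N)\le(\ln N)^C.$$

*The exponent $C$ depends only on $\alpha,\Delta,K,g$, and not on the label alphabet.*

*Proof.* Start by naming each vertex, at every scale, by its class under the relation $d=0$. The instability is finite, since there are finitely many pairs of graphs and those with $D^*=0$ contribute nothing. Lemmas 4 and 5 replace a naming of instability $I$ by one of instability at most

$$C_0C_1^{T+1}\ell^4+C_0C_1\Delta\ell^7\vartheta^T(I+1).$$

Choose $T=O(\log\ell)$ so that the coefficient of $I$ is at most $1/2$. The bound becomes $I/2+\ell^{O(1)}$. Finitely many repetitions give instability $\ell^{O(1)}$. Lemma 4 then provides a chart $f$ with both constants $\ell^{O(1)}$. By eq 7, the same is true of $Sf$. Define

$$F(G)=\Phi_N\big(\{(f(u),Sf(u)):u\in V\}\big).$$

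Matching the two multisets by $\pi$ gives $\|F(G)-F(G')\|\le\ell^{O(1)}D^*$.

For the converse, Lemma 2 provides a bijection $\sigma:V\to V'$ with $\sum_ua(u)\le\|F(G)-F(G')\|$, where

$$a(u)=\|f(u)-f(\sigma u)\|+\|Sf(u)-Sf(\sigma u)\|.$$

Let $y(u)=d(u,\sigma u)$. Since $f$ does not shrink distances within $G'$, all $w\in V$ and $w'\in V'$ satisfy

$$d(w,w')\le y(w)+\|f(\sigma w)-f(w')\|\le\|f(w)-f(w')\|+y(w)+a(w).$$

Equation 6 with $b=y+a$ now gives

$$|u|\,y(u)\le|u|\,a(u)+\alpha\sum_{w\sim u}\big(y(w)+a(w)\big).$$

Summing over $u$ and rearranging, we obtain

$$D^*\le\sum_u|u|\,y(u)\le\frac{2\Delta}{1-\alpha}\|F(G)-F(G')\|.$$

Finally, put

$$\kappa(G,G')=\tfrac12\big(\|F(G)\|+\|F(G')\|-\|F(G)-F(G')\|\big).$$

For reals $s,t$, the number $\frac12(|s|+|t|-|s-t|)$ is the inner product of the indicators of the intervals from 0 to $s$ and from 0 to $t$. Integration shows that $\kappa$ is positive semidefinite. We have $D_\kappa=\|F(G)-F(G')\|$, so rescaling and eq 3 complete the proof. ∎

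**Corollary 1.** *Fix $r_1,r_2>0$. Consider the graphs whose atoms can be placed in $\mathbb R^3$ at mutual distances at least $r_1$, with bond lengths at most $r_2$. For every fixed $\alpha<1$, their distortion is at most $(\log N)^{O(1)}$. The same holds for any class in which ball sizes are bounded by a fixed polynomial in the radius.*

*Proof.* By volume comparison, at most $(1+2Tr_2/r_1)^3$ atoms lie within $T$ bonds of a given atom. Any polynomial bound limits the degree and is at most $Kg^T$ for some $K$ and some $1<g<1/\alpha$. ∎

Without a geometric assumption, Theorem 1 covers all graphs of maximum degree 3 for $\alpha<1/2$, and all graphs of maximum degree 4 for $\alpha<1/3$.

## 3. LOWER BOUNDS

**3.1. Test Method.** We use the Fourier argument of Khot and Naor[21] for quotients of the cube by codes. The two-sided condition on the code below is the one familiar from Calderbank–Shor–Steane codes.[22] All graphs compared in this section have equal size, so $D=2\min_\pi\sum_ud(u,\pi u)$.

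**Lemma 6.** *For $n\ge64$ and $k=\lfloor n/2\rfloor$, there are nonzero linear forms $\varphi,\varphi_1,\dots,\varphi_n$ on $\mathbb F_2^k$ with the following properties.*

*(a) If $\varphi(s)=1$, then $\varphi_i(s)=1$ for at least $n/10$ indices $i$.*

*(b) For any set of fewer than $n/10$ indices, some $s$ has $\varphi(s)=1$ and $\varphi_i(s)=0$ on that set.*

*Proof.* Fix $\varphi\ne0$ and choose the $\varphi_i$ independently and uniformly. There are at most $2^{0.47n}$ sets of fewer than $n/10$ indices. So (a) fails with probability at most $2^{k-0.53n}$. Property (b) fails only if $\varphi$ is the sum of the $\varphi_i$ over such a set, which has probability at most $2^{0.47n-k}$. Some $\varphi_i$ is zero with probability at most $n2^{-k}$. These bounds sum to less than 1. ∎

**Lemma 7.** *Let $\partial:Y\to\mathbb F_2^m$ and $\varphi:Y\to\mathbb F_2$ be linear, and let $m_0>0$. Suppose that for every set of fewer than $m_0$ coordinates, some $y$ with $\varphi(y)=1$ has $\partial y=0$ on that set. Let graphs $G_x$, $x\in\mathbb F_2^m$, satisfy*

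- *$D(G_x,G_{x+\partial y})=0$ if $\varphi(y)=0$,*
- *$D(G_x,G_{x+\partial y})\ge b$ if $\varphi(y)=1$,*
- *$D(G_x,G_{x+e_i})\le a$ for every unit vector $e_i$.*

*Then every positive semidefinite kernel has distortion at least $m_0b/(ma)$ on these graphs.*

*Proof.* Let $F(x)$ be the feature vector of $G_x$ for a kernel of distortion $c$. Expand $F=\sum_I\hat F(I)\chi_I$ in the characters of the cube, and fix $y$ with $\varphi(y)=1$. Suppose $|I|<m_0$ and $\hat F(I)\ne0$. Choose $y'$ with $\varphi(y')=1$ and $\partial y'=0$ on $I$. Since $F$ is invariant under translation by $\partial(y+y')$, we have $\chi_I(\partial y)=\chi_I(\partial y')=1$. Parseval's identity gives

$$b\le\mathbb E_x\|F(x)-F(x+\partial y)\|^2\le\frac4{m_0}\sum_I|I|\,\|\hat F(I)\|^2=\frac1{m_0}\sum_i\mathbb E_x\|F(x)-F(x+e_i)\|^2\le\frac{cma}{m_0}.\qquad∎$$

**3.2. Positive Semidefiniteness.** The bound in Theorem 1 cannot in general be replaced by a constant.

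**Theorem 2.** *Suppose at least 9 vertex labels are available. For every $0<\alpha<1$, the forests of maximum degree 3 whose balls of radius $T$ have at most $4(T+1)^2$ vertices have distortion $\Omega(\log N)$. In particular, no α makes $k_a$ positive semidefinite on all these forests.*

*Proof.* Let $n\ge64$ be a power of two. Take the complete binary tree with root $o$ and $2n$ leaves, and subdivide each edge into $n$ edges. The tree has at most $4n^2$ vertices, and a ball of radius $T<n$ has at most $4T+1$. This gives the growth bound.

Give the root its own label. Label every other inner vertex by its depth modulo 3 and a bit distinguishing it from its sibling, if it has one. Two further labels record a data bit at each leaf. Write $\mathcal T(p,q)$ for the tree with data $p,q\in\mathbb F_2^n$ in its left and right halves.

Let $P$ be the transition matrix of simple random walk on the tree, and let $R=\sum_{j\ge0}\alpha^jP^j$. By symmetry, $R(o,w)$ has the same value $R_0$ for all leaves $w$. Suppose two trees differ on the set $Z$ of leaves, and let $\psi(u)$ be the distance between the two copies of $u$. We claim that

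$$(1-\alpha)^2R\mathbf 1_Z\le\psi\le(1-\alpha)R\mathbf 1_Z.\tag{9}$$

The identity assignment gives $\psi\le(1-\alpha)\mathbf 1_Z+\alpha P\psi$, and hence the upper bound. In any assignment, a neighbor goes either to its own copy or to a vertex with a different label. So $\tilde\psi=\min(\psi,1-\alpha)$ satisfies $\tilde\psi\ge(1-\alpha)^2\mathbf 1_Z+\alpha P\tilde\psi$, which gives the lower bound.

Put $\partial s=(\varphi_i(s))_i$. Let $G_x$ be the disjoint union of the $M=2^{n+k-1}$ trees $\mathcal T(p,\,p+x+\partial s)$ with $p\in\mathbb F_2^n$ and $\varphi(s)=0$. If $\varphi(y)=0$, then $G_x\cong G_{x+\partial y}$.

If $\varphi(y)=1$, every tree of $G_x$ differs from every tree of $G_{x+\partial y}$ in at least $n/10$ leaves. By eq 9, assigning a root to a root costs at least $(1-\alpha)^2R_0n/10$. Assigning it elsewhere costs at least $1-\alpha$, which is no smaller. So $b=M(1-\alpha)^2R_0n/5$ is admissible in Lemma 7.

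To compare $G_x$ with $G_{x+e_i}$, send the root and left half of $\mathcal T(p,q)$ to $\mathcal T(p,q+e_i)$, and its right half to $\mathcal T(p+e_i,q)$. This is a bijection. For each vertex $u$, the two trees differ in a single leaf $w$, which is reached from $u$ only through $o$. Thus $R(u,w)\le R(u,o)R_0$. Reversibility gives $\sum_uR(u,o)\le2/(1-\alpha)$. By eq 9, $a=4MR_0$ is admissible.

Lemma 7 with $m=n$ and $m_0=n/10$ yields distortion at least $(1-\alpha)^2n/200$. The forests have $2^{O(n)}$ vertices. ∎

**3.3. Graph Families.** For polynomial bounds we concatenate the code $h$ times. We use gadgets in the style of Cai, Fürer, and Immerman,[23] arranged as a butterfly network. All layers have equal size, so the top layer keeps its weight in the final assignment. In this subsection, implied constants are independent of $h$.

*Skeleton.* The vertices are the triples $(t,p,s)$ with layer $0\le t\le h$, position $p\in\{1,\dots,n\}^h$, and $s\in\mathbb F_2^k$. Join $(t-1,p,s)$ to $(t,q,s')$ if $p$ and $q$ agree outside coordinate $t$ and $\varphi_{q_t}(s)=\varphi(s')$. Each vertex has $n2^{k-1}$ neighbors in each adjacent layer. Given a vector $x$ with one bit $x_p$ per position, define the *mark* of $(t,p,s)$ as

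$$(\text{top},\varphi(s))\ \text{ if }t=0,\qquad(t\bmod3,\ p_t)\ \text{ if }0<t<h,\qquad(\text{bottom},\ p_h,\ \varphi(s)+x_p)\ \text{ if }t=h.$$

Number the marks from 1 to $5n+2$.

*Realization.* The unlabeled graph $G_x$ replaces each skeleton vertex by a *core*, and each skeleton edge by a *wire*, a path of $W$ edges. The ends of the wires lie in the cores and are called *ports*. A port inherits the mark $j$ of its core, and we attach to it a *tail*, a pendant path with $j$ vertices. We use one of two kinds of core throughout.

- A *point core* is a single vertex.
- For a *tree core*, $n$ is a power of two. Describe each skeleton neighbor $(t\pm1,q,s')$ by a binary string listing the free coordinate of $q$, then the sign, then $s'$. The core is the tree of prefixes of these strings, and its leaves are the ports.

The maximum degree is at most $n2^k+1$ with point cores and 3 with tree cores. In both cases, ports have degree at least 3, and only the ends of tails have degree 1.

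Let $\gamma_0=\gamma^{5n+3}$. Marks can be recognized from distances:

$$d(u,v)<\gamma_0\text{ and }u\text{ is a port with mark }j\ \Longrightarrow\ v\text{ is a port with mark }j.\tag{10}$$

Indeed, Lemma 1(b) transfers the walk along the tail of $u$ to a walk from $v$ with the same sequence of degrees. So $v$ is a port with mark at most $j$. Symmetry gives equality.

Start a simple random walk at a port, and let $\tau$ be the first time it reaches a port of another core. Let $0<\varrho\le1$ be such that, for every starting port and every wire of its core,

$$\mathbb E\big(\alpha^\tau\,[\text{the walk exits by that wire}]\big)\ge\frac\varrho{n2^k}.$$

**Lemma 8.** *The graphs $G_x$ have $O(hn^h)$ vertices. Every positive semidefinite kernel has distortion $\Omega\big((n\varrho/200)^h\big)$ on them.*

*Proof.* The size bound is immediate. We verify the hypotheses of Lemma 7 with $m=n^h$. Let $Y$ consist of the families $y=(y_z)$ in $\mathbb F_2^k$, indexed by words $z$ of length at most $h$ over $\{1,\dots,n\}$, that satisfy $\varphi(y_{zi})=\varphi_i(y_z)$. Put $\varphi(y)=\varphi(y_\emptyset)$ and $(\partial y)_p=\varphi(y_p)$.

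*Small Sets Can Be Avoided.* We show by induction on $h$ that $m_0=(n/10)^h$ is admissible. For $h=0$ the set is empty. For $h\ge1$, fewer than $n/10$ letters $i$ begin at least $(n/10)^{h-1}$ members of the set. By Lemma 6(b), choose $y_\emptyset$ with $\varphi(y_\emptyset)=1$ and $\varphi_i(y_\emptyset)=0$ for these letters. Below a letter $i$, use the zero family if $\varphi_i(y_\emptyset)=0$, and the induction hypothesis otherwise.

*Equal Pairs.* The map $(t,p,s)\mapsto(t,p,s+y_{p_1\cdots p_t})$ is an automorphism of the skeleton. It extends to tree cores, because for each free coordinate and sign it translates the last $k$ bits by a fixed vector. If $\varphi(y)=0$, it carries the marks for $x$ to those for $x+\partial y$. So $G_x\cong G_{x+\partial y}$.

*Near Pairs.* Flipping $x_p$ exchanges the marks between two equally large groups of ports, namely those of the cores $(h,p,s)$ with $\varphi(s)=0$ and with $\varphi(s)=1$. This amounts to reattaching $O(1)$ tails. Lemma 1(c) gives $a=O(1)$.

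*Far Pairs.* Let $\varphi(y)=1$. Consider a port of $(t,p,s)$ in $G_x$ and a port of $(t,p',s')$ in $G_{x+\partial y}$. Say that they *conflict* if $p$ and $p'$ have the same prefix $z$ of length $t$ and $\varphi(s+s'+y_z)=1$. Let $\beta_t$ be the least value of $\min(d,\gamma_0)$ over conflicting pairs in layer $t$. Conflicting ports in layer $h$ have different marks, so $\beta_h=\gamma_0$. We claim that $\beta_t\ge(\varrho/20)\beta_{t+1}$.

Take a conflicting pair $(u,v)$ in layer $t<h$, and run the random walk $u_0,u_1,\dots$ from $u$. While $d(u_j,v_j)<\gamma_0$, the degrees agree, and we let a walk from $v_0=v$ follow by the optimal assignment. Let $\sigma$ be the minimum of $\tau$ and the first time at which $d(u_j,v_j)\ge\gamma_0$. By eq 1, $\alpha^jd(u_j,v_j)$ stopped at $\sigma$ is a bounded martingale. Hence

$$d(u,v)\ge\mathbb E\big(\alpha^\tau d(u_\sigma,v_\sigma)\big).$$

Call a wire *good* if it leads to a core $(t+1,q,\cdot)$ whose index $i=q_{t+1}$ satisfies $\varphi_i(s+s'+y_z)=1$. By Lemma 6(a), at least $n2^k/20$ wires are good. It suffices to show that $d(u_\sigma,v_\sigma)\ge\beta_{t+1}$ whenever the first walk exits by a good wire.

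This is clear if $d(u_\sigma,v_\sigma)\ge\gamma_0$. Otherwise $\sigma=\tau$, and eq 10 applies at all times up to $\tau$. Layers $t-1$, $t$, and $t+1$ use disjoint sets of marks. So the second walk also first reaches another core at time $\tau$, in layer $t+1$ and with the same index $i$. If the two new cores have third components $\tilde s$ and $\tilde s'$, then

$$\varphi(\tilde s+\tilde s'+y_{zi})=\varphi_i(s+s'+y_z)=1.$$

The new ports conflict, which proves the claim.

Layer 0 has at least $n^h$ ports. In any assignment, each of them either costs at least $\gamma_0$ or goes to a port with the same mark. In the second case the two ports conflict, because $\varphi(y_\emptyset)=1$. So $b=n^h\gamma_0(\varrho/20)^h$ is admissible, and Lemma 7 completes the proof. ∎

**3.4. Results.** Three choices of cores and wires give the remaining entries of Table 1.

**Theorem 3.** *The following bounds hold already for unlabeled graphs.*

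*(a) If $\alpha\min(g,\log_2\Delta)>301$, then $c(\mathcal G(\Delta,K,g),N)=N^{\Omega(1)}$ for some $K$.*

*(b) If $g>1$ and $\alpha>2g/(1+g^2)$, then $c(\mathcal G(\Delta,K,g),N)=N^{\Omega(1)}$ for some $\Delta$ and $K$.*

*(c) For each $\varepsilon>0$ there is $\alpha_\varepsilon<1$ such that, for every fixed $\alpha\in[\alpha_\varepsilon,1)$, the graphs of maximum degree 3 have distortion $\Omega(N^{1-\varepsilon})$.*

*Proof.* Given $N$, take the largest $h$ for which $G_x$ has at most $N$ vertices. Then $n^h=\Omega(N/\log N)$, and Lemma 8 gives a polynomial bound whenever $n\varrho>200$.

For (a) and (b), use point cores. A skeleton walk of $j$ steps changes only coordinates in an interval of length at most $j$ next to its starting layer. So balls of radius $T$ in $G_x$ have $O\big((T+1)^2n^{T/W}\big)$ vertices. This is at most $Kg^T$, for a suitable $K$, if $n^{1/W}<g$.

Define $\mu>0$ by $\cosh\mu=1/\alpha$. On the path $0,\dots,W$, the discounted probability of reaching $W$ before 0 from $j$ is $\sinh(j\mu)/\sinh(W\mu)$. The first step enters a given wire with probability at least $1/(n2^k+1)$. We may therefore take

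$$\varrho=\frac{2\alpha}3\cdot\frac{\sinh\mu}{\sinh(W\mu)}.$$

(a) Choose $W=1$ and $n=\lfloor300/\alpha\rfloor+1$. Then $n\varrho>200$ and $n<\min(g,\log_2\Delta)$. The degree is at most $n2^k+1\le2^n<\Delta$.

(b) The hypothesis says that $e^\mu<g$. Choose $e^\mu<g_1<g$ and put $n=\lceil g_1^W\rceil$. For large $W$ we have $n\ge64$, $n^{1/W}<g$, and $n\varrho>200$.

(c) Assume $\varepsilon<1$. Use tree cores, with $n$ a power of two such that $n^{\varepsilon/2}\ge400$. The undiscounted probability of exiting by a given wire is a harmonic function of the starting vertex. It is constant on tails and linear on wires, with slopes at most $1/W$ in absolute value. Its difference across a core edge is a sum of wire slopes, so it varies by $O(1/W)$ over the core. The outward slopes sum to zero, so its values at the ports of the core sum to 1.

For large $W$, each of these values is therefore at least $\frac23(n2^k)^{-1}$. Fix such a $W$. A core with its wires and tails has one of finitely many shapes, regardless of $h$. By continuity, $\varrho=1/2$ is admissible for all α sufficiently close to 1. Lemma 8 gives distortion $\Omega\big((n/400)^h\big)=\Omega(N^{1-\varepsilon})$. ∎

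By eq 2, the exponent 1 approached in (c) is optimal.

## 4. CONCLUSIONS

For discrete labels and bounded degree, how well a kernel can reproduce iterative graph similarity depends on the balance between α and the branching of the graphs. For growth rate $g$, polylogarithmic distortion is guaranteed below $\alpha=1/g$ and can fail above $2g/(1+g^2)$. These values differ by less than a factor of two. For all graphs of large maximum degree Δ, the corresponding values are both of order $1/\log\Delta$.

Molecules in three dimensions lie on the favorable side for every α, which gives asymptotic support to the view in ref 4 that the indefiniteness can be repaired. Raising α is not itself a repair. No fixed α gives a positive semidefinite function on all labeled graphs of degree 3, and near α = 1 the distortion on those graphs is almost linear. This is compatible with the eigenvalues reported in ref 4, which concern fixed data sets.

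Several questions remain. We have not shown that a single critical value of α separates the two regimes. The exponent in Theorem 1 is not optimized and grows as α approaches the boundary of its hypotheses. We have not analyzed the cost of evaluating the kernel, and our proofs do not cover Gaussian comparisons of partial charges.

## REFERENCES AND NOTES

(1) Fröhlich, H.; Wegner, J.; Sieker, F.; Zell, A. Optimal assignment kernels for attributed molecular graphs. Proceedings of ICML, 2005; pp 225–232.

(2) Vert, J.-P. The optimal assignment kernel is not positive definite. arXiv:0801.4061, 2008.

(3) Kriege, N.; Giscard, P.-L.; Wilson, R. On valid optimal assignment kernels and applications to graph classification. Proceedings of NIPS, 2016; arXiv:1606.01141.

(4) Rupp, M.; Proschak, E.; Schneider, G. Kernel approach to molecular similarity based on iterative graph similarity. *J. Chem. Inf. Model.* **2007**, *47*, 2280–2286.

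(5) Schuhmacher, D.; Vo, B.-T.; Vo, B.-N. A consistent metric for performance evaluation of multi-object filters. *IEEE Trans. Signal Process.* **2008**, *56*, 3447–3457.

(6) Ferns, N.; Panangaden, P.; Precup, D. Metrics for finite Markov decision processes. Proceedings of UAI, 2004.

(7) Chen, S.; Lim, S.; Mémoli, F.; Wan, Z.; Wang, Y. Weisfeiler-Lehman meets Gromov-Wasserstein. Proceedings of ICML, 2022; arXiv:2202.02495.

(8) Chuang, C.-Y.; Jegelka, S. Tree mover's distance: Bridging graph metrics and stability of graph neural networks. Proceedings of NeurIPS, 2022; arXiv:2210.01906.

(9) Davidson, Y.; Dym, N. On the Hölder stability of multiset and graph neural networks. Proceedings of ICLR, 2025.

(10) Sverdlov, Y.; Davidson, Y.; Dym, N.; Amir, T. FSW-GNN: A bi-Lipschitz WL-equivalent graph neural network. arXiv:2410.09118, 2024.

(11) Bourgain, J. On Lipschitz embedding of finite metric spaces in Hilbert space. *Isr. J. Math.* **1985**, *52*, 46–52.

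(12) Andoni, A.; Onak, K. Approximating edit distance in near-linear time. Proceedings of STOC, 2009.

(13) Andoni, A.; Indyk, P.; Krauthgamer, R. Earth mover distance over high-dimensional spaces. Proceedings of SODA, 2008.

(14) Chen, X.; Jayaram, R.; Levi, A.; Waingarten, E. New streaming algorithms for high dimensional EMD and MST. Proceedings of STOC, 2022.

(15) Jayaram, R.; Waingarten, E.; Zhang, T. Data-dependent LSH for the earth mover's distance. arXiv:2403.05041, 2024.

(16) Deza, M.; Laurent, M. *Geometry of Cuts and Metrics*; Springer: Berlin, 1997.

(17) Chizat, L.; Peyré, G.; Schmitzer, B.; Vialard, F.-X. Scaling algorithms for unbalanced optimal transport problems. *Math. Comput.* **2018**, *87*, 2563–2609.

(18) Krauthgamer, R.; Lee, J.; Mendel, M.; Naor, A. Measured descent: A new embedding method for finite metrics. *Geom. Funct. Anal.* **2005**, *15*, 839–858.

(19) Huang, Z.; Roth, A. Exploiting metric structure for efficient private query release. arXiv:1211.7302, 2012.

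(20) Morgan, H. The generation of a unique machine description for chemical structures. *J. Chem. Doc.* **1965**, *5*, 107–113.

(21) Khot, S.; Naor, A. Nonembeddability theorems via Fourier analysis. *Math. Ann.* **2006**, *334*, 821–852.

(22) Calderbank, A.; Shor, P. Good quantum error-correcting codes exist. *Phys. Rev. A* **1996**, *54*, 1098–1105.

(23) Cai, J.-Y.; Fürer, M.; Immerman, N. An optimal lower bound on the number of variables for graph identification. *Combinatorica* **1992**, *12*, 389–410.
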